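# A Short Proof of the Asymptotic Expansion of the Sample Quadratic Discriminant Function for Large Dimension and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsumoto and Wakaki stated an expansion, with remainder $o(p^{-1})$, of the misclassification probability of the sample quadratic discriminant function for two $p$-variate normal populations. We prove it, with corrected coefficients, by one application of Laplace's method to the characteristic function. We assume a subset of their moment conditions on the population parameters, and that the ratios of the dimension to the sample sizes stay away from 0 and 1. Examples show that the printed coefficients need correction and that the separation from 1, which is tacit in their paper, cannot simply be dropped.

2020 *Mathematics Subject Classification.* Primary 62E20; secondary 62H30.

*Key words and phrases.* Edgeworth expansion, High dimension, Laplace's method, Misclassification probability, Quadratic discriminant function.

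## 1. Introduction

An observation $\boldsymbol x$ is to be assigned to $\Pi_1:\mathrm N_p(\boldsymbol\mu_1,\Sigma_1)$ or $\Pi_2:\mathrm N_p(\boldsymbol\mu_2,\Sigma_2)$. Independent training samples of sizes $N_i=n_i+1$ give sample means $\bar{\boldsymbol x}_i$ and unbiased sample covariance matrices $S_i$ $(i=1,2)$. The sample quadratic discriminant function (SQDF) is

$$
Q=(\boldsymbol x-\bar{\boldsymbol x}_1)'S_1^{-1}(\boldsymbol x-\bar{\boldsymbol x}_1)-(\boldsymbol x-\bar{\boldsymbol x}_2)'S_2^{-1}(\boldsymbol x-\bar{\boldsymbol x}_2)+\log|S_1S_2^{-1}|.
$$

Let $\boldsymbol x$ come from $\Pi_1$, independently of the samples. For a cut-off constant $c>0$, it is misclassified with probability $\mathrm P(2|1)=\mathrm P(Q>-2\log c)$.

McFarland and Richards (2002) represented $Q$ exactly in terms of standard univariate variables. For $p$ comparable with $n_1$ and $n_2$, Matsumoto and Wakaki ([2], MW below) stated in their Theorem 2.4 that

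$$
\mathrm P(2|1)=f_1+\frac1{\sqrt p}f_2+\frac1pf_3+o(p^{-1}),\tag{1.1}
$$

with explicit $f_1,f_2,f_3$. Later, Yang and Cheng (2018) found limiting error rates without assuming normality, and Fujikoshi (2020) gave error bounds in the case of a common covariance matrix. We know of no derivation of (1.1) besides that of MW.

MW condition on two chi-square variables and apply an Edgeworth expansion to the conditional distribution. This requires an extension of a theorem of Bhattacharya and Rao, which they do not prove. They then expand the standardized conditional cumulants and integrate against a second Edgeworth expansion, that of the chi-square densities. The resulting coefficients fill several pages.

We keep their conditioning, but average before inverting the characteristic function. The conditional cumulants then occur as polynomials in an exponent, and nothing is divided by a conditional variance. The average becomes a shift of a normal variable, so one short calculation gives both the coefficients and the remainder. No theorem on the validity of Edgeworth expansions is used.

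The tools are classical. Characteristic functions were used for high-dimensional expansions of likelihood ratio statistics by Wakaki (2007) and by Sato and Nakagawa (2026). Wakaki and Ulyanov (2023) applied Laplace's method to another multivariate statistic. Taking a ratio of two Laplace integrals is familiar from Tierney and Kadane (1986).

The formula printed in MW is false as it stands, so our statement differs from theirs in two ways. We correct the coefficients, and we state the condition $\limsup p/n_i<1$. Our other assumptions, given in (2.1) and (2.2), are among theirs. We do not need their conditions on the conditional mean and variance of $Q$, and our remainder is $O(p^{-7/6})$ up to logarithms, uniformly in $c$.

Section 2 contains the whole proof. Section 3 compares the result with the printed formula, and the Appendix writes out the parameters for computation.

## 2. Asymptotic expansion

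Since $Q$ is invariant under nonsingular affine maps, we take $\Pi_1=\mathrm N_p(\mathbf 0,I_p)$ and $\Pi_2=\mathrm N_p(\eta,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. All parameters may depend on $p$. As $p\to\infty$, we assume

$$
0<\liminf\frac p{n_i}\le\limsup\frac p{n_i}<1\qquad(i=1,2),\tag{2.1}
$$

$$
\frac1p\sum_{j=1}^p\lambda_j^{-k}\eta_j^{2l}=O(1)\qquad(k=1,2,3;\ l=0,1).\tag{2.2}
$$

Lemma 2.3 of MW assumes (2.2) for $l=0,1,2,3$. Put

$$
\omega_j=1+\lambda_j^{-1},\qquad B_r=\sum_{j=1}^p\omega_j^{r-1}(\omega_j+\lambda_j^{-1}\eta_j^2).
$$

Then (2.2) says that $B_3=O(p)$. Hence $\max_j\omega_j=O(p^{1/3})$, and

$$
B_r=O(p)\quad(r\le3),\qquad B_r=O(p^{r/3})\quad(r\ge3).\tag{2.3}
$$

### 2.1. Notation and two inequalities

The letter $C$ denotes positive constants, not always the same. We write $\tilde O(x)$ for a quantity bounded in modulus by $Cx(\log p)^C$. A quantity is *negligible* if it is $O(p^{-K})$ for every $K$. All estimates are for large $p$ and are uniform over the stated ranges.

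We use the Chernoff bound

$$
\mathrm P(|\chi_f^2/f-1|>x)\le2e^{-fx^2/8}\qquad(0<x\le1)\tag{2.4}
$$

and the smoothing inequality.

**Theorem 2.1** (Esseen; see Petrov (1975), Chapter V, Section 1). *Let $F$ be a distribution function. Let $G$ be a differentiable function of bounded variation with $G(-\infty)=0$ and $G(\infty)=1$. Denote their Fourier–Stieltjes transforms by $\hat F$ and $\hat G$. With an absolute constant $C$, for every $L>0$,*

$$
\sup_x|F(x)-G(x)|\le C\int_{-L}^L\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt+\frac CL\sup_x|G'(x)|.
$$

### 2.2. Representation of the sample quadratic discriminant function

Define

$$
\boldsymbol d_1=\boldsymbol x-\bar{\boldsymbol x}_1,\qquad \boldsymbol d_2=\Lambda^{-1/2}(\boldsymbol x-\bar{\boldsymbol x}_2),\qquad m_i=n_i-p+3,\qquad h_i=2/m_i.
$$

For $u=(u_1,u_2)$, let

$$
T(u)=w_1|\boldsymbol d_1|^2-w_2|\boldsymbol d_2|^2,\qquad w_i=\frac{n_i}{m_i}(1+u_i).
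$$

The first lemma is the representation used by MW. We include its proof.

**Lemma 2.1.** *Let $V_{ik}\sim\chi^2_{N_i-k}$ $(i=1,2;\ k=1,\dots,p)$ be independent of one another and of $(\boldsymbol d_1,\boldsymbol d_2)$. Then $Q$ has the distribution of*

$$
T(U)-\log(1+U_1)+\log(1+U_2)+R,\tag{2.5}
$$

*where $U_i=m_i/V_{ip}-1$ and*

$$
R=\sum_{k=1}^{p-1}\log\frac{V_{1k}}{V_{2k}}+\log\frac{m_1}{m_2}-p\log\frac{n_1}{n_2}-\log|\Lambda|.
$$

*Proof.* The matrices $W_1=n_1S_1$ and $W_2=n_2\Lambda^{-1/2}S_2\Lambda^{-1/2}$ have the laws $\mathrm W_p(n_i,I_p)$. They are independent of each other and of $(\boldsymbol d_1,\boldsymbol d_2)$, and

$$
Q=n_1\boldsymbol d_1'W_1^{-1}\boldsymbol d_1-n_2\boldsymbol d_2'W_2^{-1}\boldsymbol d_2+\log\frac{|W_1|}{|W_2|}-p\log\frac{n_1}{n_2}-\log|\Lambda|.
$$

Condition on $(\boldsymbol d_1,\boldsymbol d_2)$. By orthogonal invariance of each $W_i$, we may take $\boldsymbol d_i$ along the last coordinate axis. By Bartlett's decomposition (Muirhead (1982), Theorem 3.2.14), the squared diagonal entries of the lower triangular Cholesky factor of $W_i$ are independent variables $V_{ik}\sim\chi^2_{N_i-k}$. Thus $|W_i|=\prod_kV_{ik}$ and $\boldsymbol d_i'W_i^{-1}\boldsymbol d_i=|\boldsymbol d_i|^2/V_{ip}$, which gives (2.5). ∎

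From now on we identify $Q$ with (2.5). We need one fact about each of its independent ingredients $U$, $R$ and $T(\cdot)$.

By a change of variable, the density of $U_i$ on $(-1,\infty)$ is proportional to $e^{-q(x)/h_i}$, where

$$
q(x)=\log(1+x)-\frac x{1+x}=\frac{x^2}2-\frac{2x^3}3+\frac{3x^4}4+O(|x|^5)\qquad(x\to0).\tag{2.6}
$$

The choice of $m_i$ puts the mode at 0.

For $r\ge2$, the $r$-th cumulant of $\log\chi_f^2$ is $\psi^{(r-1)}(f/2)=O(f^{1-r})$, where $\psi$ is the digamma function. So the second and fourth cumulants of $R$ are bounded, and therefore so is $\mathrm E|R-\mathrm ER|^3$. For small imaginary $z$, Taylor's formula gives

$$
\mathrm Ee^{z(R-\mathrm ER)}=\exp\{\tfrac12z^2\,\mathrm{Var}R+O(|z|^3)\}.\tag{2.7}
$$

Finally, let $k_r(u)$ be the $r$-th cumulant of $T(u)$.

**Lemma 2.2.** *Under (2.1) and (2.2), $k_r(u)$ is a polynomial of degree at most $r$ whose coefficients are $O(B_r)$. For imaginary $z$ and $|u_1|,|u_2|\le1$,*

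$$
\mathrm Ee^{zT(u)}=\exp\Big\{\sum_{r=1}^6\frac{k_r(u)z^r}{r!}+O(p^{7/3}|z|^7)\Big\}.\tag{2.8}
$$

*Proof.* We have $T(u)=\sum_j\xi_j'M\xi_j$, where $M=\mathrm{diag}(w_1,-w_2)$ and the pairs $\xi_j=(d_{1j},d_{2j})'$ are independent $\mathrm N_2(\theta_j,\Gamma_j)$ with

$$
\theta_j=\begin{pmatrix}0\\-\lambda_j^{-1/2}\eta_j\end{pmatrix},\qquad
\Gamma_j=\begin{pmatrix}1+N_1^{-1}&\lambda_j^{-1/2}\\\lambda_j^{-1/2}&\lambda_j^{-1}+N_2^{-1}\end{pmatrix},\qquad\|\Gamma_j\|\le2\omega_j.
$$

Diagonalizing each $\Gamma_j^{1/2}M\Gamma_j^{1/2}$ writes $T(u)$ as a sum of $2p$ independent terms $\nu(Z+\zeta)^2$, with $Z\sim\mathrm N(0,1)$ and real $\nu=O(p^{1/3})$. The cumulant generating function of such a term is $-\frac12\log(1-2\nu z)+\nu\zeta^2z/(1-2\nu z)$. Its $r$-th derivative is

$$
2^{r-1}(r-1)!\,\nu^r\{(1-2\nu z)^{-r}+r\zeta^2(1-2\nu z)^{-r-1}\}.
$$

Summing at $z=0$ gives

$$
k_r(u)=2^{r-1}(r-1)!\sum_{j=1}^p\{\mathrm{tr}(M\Gamma_j)^r+r\,\theta_j'(M\Gamma_j)^{r-1}M\theta_j\},\tag{2.9}
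$$

and the first assertion follows. On the imaginary axis $|1-2\nu z|\ge1$. There the sum of the seventh derivatives is bounded by

$$
C\sum|\nu|^7(1+\zeta^2)\le Cp^{1/3}k_6(u)=O(p^{7/3}).
$$

Taylor's formula now gives (2.8). ∎

### 2.3. Asymptotic expansion of the characteristic function

Write $k_r$, $k_{r,i}$ and $k_{r,ij}$ for the value and the first and second partial derivatives of (2.9) at $u=0$. In this subsection $i$ and $j$ run over $\{1,2\}$. Put

$$
g_i=k_{1,i}+(-1)^i,\qquad b_i=h_ig_i,\qquad \ell_i=k_{2,i}+4b_ig_i.
$$

The complete list of parameters of the expansion is

$$
\begin{aligned}
\mu_0&=k_1+\mathrm ER,\qquad\sigma^2=k_2+\sum_ih_ig_i^2,\qquad\gamma_1=2(b_1+b_2),\\
\gamma_2&=\mathrm{Var}R+\sum_i\big(7b_i^2+2h_ik_{2,i}+\tfrac12h_ik_{2,ii}\big),\\
\gamma_3&=k_3+\sum_i\big(3b_ik_{2,i}+4b_i^2g_i\big),\\
\gamma_4&=k_4+6\sum_{i,j}b_ib_jk_{2,ij}+\sum_i\big(4b_ik_{3,i}+3h_i\ell_i^2-18b_i^3g_i\big),\\
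\gamma_5&=k_5,\qquad\gamma_6=k_6.
\end{aligned}\tag{2.10}
$$

We have $k_2\ge0$, $h_i\asymp p^{-1}$ and $g_1=(n_1/m_1)p(1+N_1^{-1})-1\asymp p$. Together with Lemma 2.2, this shows that

$$
\sigma^2\asymp p,\qquad\gamma_1,\gamma_2=O(1),\qquad\gamma_r=O(B_r)\quad(3\le r\le6).\tag{2.11}
$$

For real $t$, set $z=\mathrm it/\sigma$ and

$$
\hat F(t)=\mathrm Ee^{z(Q-\mu_0)},\qquad
\hat G(t)=e^{-t^2/2}\Big\{1+\sum_{r=1}^6\frac{\gamma_rz^r}{r!}+\frac12\Big(\gamma_1z+\frac{\gamma_3z^3}6\Big)^2\Big\}.
$$

By (2.3) and (2.11), the expression in braces is a polynomial in $t$ whose nonconstant coefficients are $O(p^{-1/2})$.

**Lemma 2.3.** *Under (2.1) and (2.2), $\hat F(t)=\hat G(t)+\tilde O(p^{-7/6})$ for $|t|\le\log^2p$.*

*Proof.* Let $D=\{u:|u_1|,|u_2|\le p^{-1/2}\log p\}$ and

$$
I(t)=\int_D\mathrm E[e^{z(Q-\mu_0)}\mid U=u]\prod_i\frac{e^{-q(u_i)/h_i}}{\sqrt{2\pi h_i}}\,du.
$$

Then $I(t)/I(0)=\mathrm E[e^{z(Q-\mu_0)}\mid U\in D]$. This differs from $\hat F(t)$ by at most $2\mathrm P(U\notin D)$, which is negligible by (2.4).

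On $D$, each of $z,u_1,u_2$ is $\tilde O(p^{-1/2})$. Let $\phi_h$ be the density of $X\sim\mathrm N_2(\mathbf 0,\mathrm{diag}(h_1,h_2))$. By (2.5)–(2.8), the integrand equals

$$
\phi_h(u)\,e^{k_2z^2/2+z(g_1u_1+g_2u_2)}\exp\{P_1(u)+P_2(u)+\tilde O(p^{-7/6})\},\tag{2.12}
$$

where

$$
\begin{aligned}
P_1(u)&=\frac{k_3z^3}6+\sum_i\Big(\frac{k_{2,i}z^2u_i}2+\frac{2u_i^3}{3h_i}\Big),\\
P_2(u)&=\frac{z^2}2\mathrm{Var}R+\sum_{r=4}^6\frac{k_rz^r}{r!}+\frac{z^2}4\sum_{i,j}k_{2,ij}u_iu_j+\sum_i\Big(\frac{k_{3,i}z^3u_i}6-\frac{3u_i^4}{4h_i}\Big).
\end{aligned}
$$

To check the error in (2.12), note that $k_1(u)$ and $k_2(u)$ are kept in full. For $r\ge3$, a term of degree $s$ in $u$ in $k_r(u)z^r$ is $\tilde O(p^{-r/6-s/2})$. The omitted terms have $r=3,\ s\ge2$ or $r\ge4,\ s\ge1$, so they are $\tilde O(p^{-7/6})$, as is the remainder in (2.8). The errors from (2.6), from (2.7) and from linearizing $z\log(1+u_i)$ are $\tilde O(p^{-3/2})$.

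Since $P_1=\tilde O(p^{-1/2})$ and $P_2=\tilde O(p^{-2/3})$, the last factor in (2.12) is

$$
1+P_1+P_2+\tfrac12P_1^2+\tilde O(p^{-7/6}).
$$

The middle factor has modulus at most 1, so the error integrates to $\tilde O(p^{-7/6})$. Extending the integral of the polynomial part to $\mathbf R^2$ adds a negligible normal tail.

For any polynomial $P$, completing the square gives

$$
\int P(u)\phi_h(u)e^{k_2z^2/2+z(g_1u_1+g_2u_2)}du=e^{\sigma^2z^2/2}\langle P\rangle,\qquad\langle P\rangle=\mathrm EP(bz+X),
$$

where $b=(b_1,b_2)$. This holds first for real $z$, and then for all $z$ because both sides are entire. Hence

$$
I(t)=e^{-t^2/2}\big\langle1+P_1+P_2+\tfrac12P_1^2\big\rangle+\tilde O(p^{-7/6}).\tag{2.13}
$$

It remains to evaluate these expectations. Expanding the cubes,

$$
P_1(bz+X)=\gamma_1z+\frac{\gamma_3z^3}6+\sum_i\Big\{\Big(2+\frac{\ell_iz^2}2\Big)X_i+2g_iz(X_i^2-h_i)+\frac2{3h_i}(X_i^3-3h_iX_i)\Big\}.
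$$

The variables $X_i$, $X_i^2-h_i$ and $X_i^3-3h_iX_i$ are centered and uncorrelated, with variances $h_i$, $2h_i^2$ and $6h_i^3$. Therefore

$$
\langle P_1\rangle=\gamma_1z+\frac{\gamma_3z^3}6,\qquad
\langle P_1^2\rangle=\langle P_1\rangle^2+\sum_i\Big\{h_i\Big(2+\frac{\ell_iz^2}2\Big)^2+8b_i^2z^2+\frac{8h_i}3\Big\}.
$$

Directly from the definition of $P_2$,

$$
\begin{aligned}
\langle P_2\rangle={}&\frac{z^2}2\mathrm{Var}R+\sum_{r=4}^6\frac{k_rz^r}{r!}+\frac{z^4}4\sum_{i,j}b_ib_jk_{2,ij}\\
&+\sum_i\Big\{\frac{h_ik_{2,ii}z^2}4+\frac{b_ik_{3,i}z^4}6-\frac34(b_i^3g_iz^4+6b_i^2z^2+3h_i)\Big\}.
\end{aligned}
$$

Insert these in (2.13) and collect powers of $z$ using (2.10). With $h_0=\frac{13}{12}(h_1+h_2)=O(p^{-1})$, we get

$$
I(t)=\hat G(t)+h_0e^{-t^2/2}+\tilde O(p^{-7/6})=(1+h_0)\hat G(t)+\tilde O(p^{-7/6}).
$$

Since $\hat G(0)=1$, division by $I(0)$ proves the lemma. ∎

For larger $t$, the single variable $V_{1p}$ supplies all the decay we need.

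**Lemma 2.4.** *Under (2.1) and (2.2), $\hat F(t)$ is negligible for $\log^2p\le|t|\le p^{7/6}$.*

*Proof.* By conjugation we may take $t>0$. Put $s=t/\sigma$, $f=N_1-p$, $V=V_{1p}$ and $y=n_1|\boldsymbol d_1|^2$. Then $Q$ is $y/V+\log V$ plus terms not involving $V$. Conditioning on all the other variables gives $|\hat F(t)|\le\mathrm E|J(y)|$, where

$$
J(y)=\frac1{2^{f/2}\Gamma(f/2)}\int_0^\infty v^{f/2+\mathrm is}\,e^{\mathrm isy/v-v/2}\,\frac{dv}v.
$$

In the sector $-\pi/4\le\arg v\le0$ we have $|e^{\mathrm isy/v}|\le1$, so the integrals over arcs of that sector vanish as the radius tends to $0$ or $\infty$. By Cauchy's theorem we may replace $v$ by $(1-\mathrm i\epsilon)v$, where $\epsilon=p^{-1/2}$. Taking absolute values, and using $\arctan\epsilon\le\epsilon$ and $1+\epsilon^2\le2$, we obtain

$$
|\hat F(t)|\le(1+p^{-1})^{f/4}\,e^{s\epsilon}\,\mathrm E\exp\Big(-\frac{s\epsilon y}{2V}\Big).
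$$

The first factor is bounded. By (2.4), outside an event of probability at most $Ce^{-p/C}$ we have $|\boldsymbol d_1|^2\ge p/2$ and $V\le2n_1$, and hence $y/V\ge p/4$. Thus

$$
|\hat F(t)|\le Ce^{-s\epsilon(p/8-1)}+Ce^{s\epsilon-p/C}.
$$

Since $s\epsilon\asymp t/p$, both terms are negligible in the stated range. ∎

### 2.4. Asymptotic expansion of the misclassification probability

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define the Hermite polynomials $H_r$ by $\phi^{(r)}=(-1)^rH_r\phi$.

**Theorem 2.2.** *Assume (2.1) and (2.2). With the parameters (2.10), put $a=-(2\log c+\mu_0)/\sigma$. Then, uniformly in $c>0$,*

$$
\mathrm P(2|1)=f_1+\frac1{\sqrt p}f_2+\frac1pf_3+\tilde O(p^{-7/6}),\tag{2.14}
$$

*where*

$$
\begin{aligned}
f_1&=\Phi(-a),\qquad f_2=\sqrt p\,\phi(a)\Big\{\frac{\gamma_1}\sigma+\frac{\gamma_3}{6\sigma^3}H_2(a)\Big\},\\
f_3&=p\,\phi(a)\Big\{\frac{\gamma_2+\gamma_1^2}{2\sigma^2}H_1(a)+\frac{\gamma_4+4\gamma_1\gamma_3}{24\sigma^4}H_3(a)+\frac{\gamma_5}{120\sigma^5}H_4(a)+\frac{\gamma_6+10\gamma_3^2}{720\sigma^6}H_5(a)\Big\}.
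\end{aligned}
$$

*In particular, the remainder is $o(p^{-1})$. Here $f_2=O(1)$ and $f_3=O(p^{1/3})$. If (2.2) also holds for $k=4$, then $f_3=O(1)$, and $\gamma_5$ and $\gamma_6$ may be replaced by 0.*

*Proof.* Let $F$ be the distribution function of $(Q-\mu_0)/\sigma$, so that $\mathrm P(2|1)=1-F(a)$. Regard $G(a)=1-f_1-p^{-1/2}f_2-p^{-1}f_3$ as a function of $a\in\mathbf R$. The Fourier–Stieltjes transform of $-\phi H_{r-1}$ is $(\mathrm it)^re^{-t^2/2}$, so that of $G$ is $\hat G$. By (2.3) and (2.11), $G'$ is bounded uniformly in $p$, and $\hat G(t)$ is negligible for $|t|\ge\log^2p$.

Apply Theorem 2.1 with $L=p^{7/6}$. Lemmas 2.3 and 2.4 give $\hat F-\hat G=\tilde O(p^{-7/6})$ on $[-L,L]$. Hence the range $p^{-3}\le|t|\le L$ contributes $\tilde O(p^{-7/6})$ to the integral.

For the remaining range, (2.5) gives the crude bound $\mathrm E|Q-\mu_0|=O(p)$, because $\mathrm E|\boldsymbol d_i|^2=O(p)$, $\mathrm E(1+U_i)^{\pm1}=O(1)$ and $\mathrm{Var}R=O(1)$. Thus

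$$
|\hat F(t)-\hat G(t)|\le|\hat F(t)-1|+|\hat G(t)-1|\le C\sqrt p\,|t|,
$$

and $|t|<p^{-3}$ contributes $O(p^{-5/2})$. This proves (2.14).

The orders of $f_2$ and $f_3$ follow from (2.3) and (2.11). If (2.2) holds for $k=4$, then $B_4=O(p)$ and $\max_j\omega_j=O(p^{1/4})$. So $\gamma_r/\sigma^r=O(p^{-r/4})$ for $r=4,5,6$, which gives the last assertion. ∎

## 3. Comparison

This section explains why the printed statement had to be changed, and is not used in the proof above. The symbols $r_0,r_{ij},s_0,s_{ij},t_0,\alpha_0,\beta_0,\tau_{1i},\zeta_{ij}$ are those of the Appendix of MW. We denote their coefficients by $f_1^*,f_2^*,f_3^*$, and put $v=s_0+r_{11}^2+r_{12}^2$.

### 3.1. The printed formula

Under (2.1) and (2.2), the formulas in our Appendix give $\mu_0=pr_0+O(1)$ and $\sigma^2=pv+O(1)$. In the setting of MW, $c$ is fixed, $r_0=O(p^{-1/2})$ and $s_0\asymp1$. Both $f_1$ and $f_1^*$ are then $\Phi(r_0\sqrt{p/v})+O(p^{-1/2})$, so the leading terms agree.

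To test the higher terms, take $c=1$ and $r_0=0$. Then $\alpha_0=0$, which gives $f_1^*=1/2$ and $f_3^*=0$. The multipliers of $\zeta_{21},\zeta_{22},\zeta_{23}$ in $f_2^*$ become $1-r_{11}^2/v$, $-r_{11}r_{12}/v$ and $1-r_{12}^2/v$. Using $\tau_{1i}r_{1i}=-r_{2i}/3$, we find

$$
f_2^*=\frac1{\sqrt{2\pi v}}\Big\{r_{21}+r_{22}+r_{23}-\frac{K-s_0^{3/2}\beta_0}v\Big\},\qquad K=\sum_{i=1}^2\Big(\frac{s_{1i}r_{1i}}2+\frac{2r_{2i}r_{1i}^2}3\Big).\tag{3.1}
$$

### 3.2. Examples and comments

Each example has $\eta=\mathbf 0$ and $c=1$, and satisfies the assumptions listed by MW.

**Example 3.1 (the coefficients need correction).** Let $n_1=n_2=2p-2$ and $\Lambda=\lambda I_p$, where $\lambda\in(2,8)$ solves $2(1-\lambda^{-1})=\log\lambda$. Put $\delta=1-\lambda^{-1}$. Then $r_0=0$, $t_0=64\delta^3$, and

$$
v\to8(\delta^2+1+\lambda^{-2}),\qquad r_{21}+r_{22}+r_{23}\to4\delta,\qquad K\to32\delta(1+\lambda^{-2})+\tfrac{64}3(1-\lambda^{-3}).
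$$

In (2.10) we have $\mu_0\to-4\delta$, $\gamma_1\to8\delta$ and $\gamma_3/(6p)=K+t_0/6+o(1)$. So Theorem 2.2 gives

$$
\sqrt p\,\{\mathrm P(2|1)-\tfrac12\}=\frac1{\sqrt{2\pi v}}\Big\{4\delta-\frac{K+t_0/6}v\Big\}+o(1).
$$

This agrees with (3.1) only if $\beta_0=-t_0/(6s_0^{3/2})+o(1)$. The printed value is $\beta_0=t_0/(6p^{3/2})$, so the printed expansion has an error of exact order $p^{-1/2}$.

**Example 3.2 (the condition $n_i>p$ is not enough).** Let $n_1=p+1$, $n_2=p+3$ and $\Lambda=\lambda I_p$. Here

$$
r_0=\frac{p+1}2-\frac{p+3}{4\lambda}-\log\lambda+o(1),
$$

so we can choose $\lambda=\frac12+O(p^{-1})$ with $r_0=0$. Then $s_0\to2\log^22$. By Lemma 2.1, which does not use (2.1), $Q/p^2$ converges in law to $1/V_1-2/V_2$ for independent $V_1\sim\chi_2^2$ and $V_2\sim\chi_4^2$. Hence

$$
\mathrm P(2|1)\to1-\mathrm Ee^{-V_2/4}=\tfrac59.
$$

On the other hand, $r_{11}^2\sim p^3/4$, $r_{12}^2\sim p^3/8$, $r_{21}\sim p^2/2$ and $r_{22}\sim-p^2/4$, while $r_{23}=O(p)$, $s_{1i}=O(p^{3/2})$ and $t_0=O(1)$. By (3.1), the printed expansion tends to $\frac12+1/(6\sqrt{3\pi})\ne\frac59$, with either value of $\beta_0$.

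**Example 3.3 (four cumulants are not enough under (2.2)).** In Example 3.1, change $\lambda_1$ to $p^{-1/3}$. Then $a\to0$ and, by (2.9), $|k_5|\asymp p^{5/3}$. Since $H_4(0)=3$, the term containing $\gamma_5$ in (2.14) has exact order $p^{-5/6}$. It cannot be absorbed in an $o(p^{-1})$ remainder.

## A. Appendix – Parameters

The quantities in (2.10) are determined exactly by (2.9) and

$$
\begin{aligned}
\mathrm ER&=\sum_{k=1}^{p-1}\Big\{\psi\Big(\frac{N_1-k}2\Big)-\psi\Big(\frac{N_2-k}2\Big)\Big\}+\log\frac{m_1}{m_2}-p\log\frac{n_1}{n_2}-\log|\Lambda|,\\
\mathrm{Var}R&=\sum_{i=1}^2\sum_{k=1}^{p-1}\psi'\Big(\frac{N_i-k}2\Big).
\end{aligned}
$$

With $w_i=n_i(1+u_i)/m_i$ and $\Omega=\Lambda^{-1}+N_2^{-1}I_p$, the first two cases of (2.9) are

$$
\begin{aligned}
k_1(u)&=w_1p(1+N_1^{-1})-w_2(\mathrm{tr}\,\Omega+\eta'\Lambda^{-1}\eta),\\
k_2(u)&=2w_1^2p(1+N_1^{-1})^2-4w_1w_2\,\mathrm{tr}\,\Lambda^{-1}+2w_2^2(\mathrm{tr}\,\Omega^2+2\eta'\Lambda^{-1}\Omega\eta).
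\end{aligned}
$$

For $3\le r\le6$, deleting $N_1^{-1}$ and $N_2^{-1}$ from $\Gamma_j$ changes the coefficients of $k_r(u)$ by $O(B_r/p)$. This changes (2.14) by only $O(p^{-3/2})$. For these $r$ one may therefore replace $k_r(u)$ by

$$
2^{r-1}(r-1)!\,\{\mathrm{tr}\,\Delta^r+rw_2^2\,\eta'\Lambda^{-2}\Delta^{r-2}\eta\},\qquad\Delta=w_1I_p-w_2\Lambda^{-1}.
$$
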